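# On the Reciprocity of Many-to-one and One-to-many Gaussian Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reversing all links of a many-to-one interference channel gives a one-to-many channel, and in the linear deterministic model the two have the same capacity region. We determine how far this reciprocity fails for real Gaussian channels with $K$ users. For all channel parameters, the many-to-one channel is better by at most half a bit per user, and no smaller constant works for all $K$. The largest possible advantage of the one-to-many channel is $\frac14\max_d (K-d)\log_2 d\sim\frac14K\log_2K$ bits per user, to within 3.25 bits. For fixed $K$, we also obtain both capacity regions up to a gap that vanishes as the signal and noise levels become widely separated. In this regime the two sum capacities agree in the limit, while the regions differ by explicit entropy terms.

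## I. Introduction

Many-to-one and one-to-many interference channels (ICs) are among the simplest Gaussian networks whose capacity is open. Conditions under which treating interference as noise achieves their sum capacity were given in [1], [2]. Schemes that decode some of the interference were shown to be sum rate optimal under further conditions in [3]–[5]. In particular, [4] studies the two channels side by side and finds quite different optimality regions for them.

For arbitrary gains, both capacity regions were approximated in [6]. The gap there is of order $K\log K$ bits per user for the many-to-one IC, and of order $K$ bits for the interfering user of the one-to-many IC. Constant gaps for direct gains exceeding the cross gains were obtained independently in [7]. Gaps independent of $K$ were obtained for some symmetric many-to-one ICs in [8].

Each of the two channels is the reverse of the other. It was shown in [6] that their linear deterministic versions have identical capacity regions, and that the Gaussian versions are therefore approximately reciprocal. Reciprocity of general linear deterministic networks under linear coding was proved in [9]. These results do not say which Gaussian channel is better, or whether the difference really grows with $K$.

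In this paper, we answer both questions.

- For all parameters, every rate tuple of a many-to-one IC is achievable in its reverse after a loss of at most half a bit per user. This is sharp as $K\to\infty$ (Theorem 5).
- In the other direction, the worst-case loss per user grows like $\frac14K\log K$. We find it to within 3.25 bits for every $K$ (Theorem 6).
- For fixed $K$ and widely separated signal and noise levels, we find all weighted sum capacities of both channels with an error that vanishes uniformly in the weights (Theorems 3 and 4). In this regime, the sum capacity is asymptotically reciprocal (Corollary 1).

The asymmetry has a simple source. Aligned interferers still add in power, so a receiver that hears many of them loses some signal levels above each aligned layer. A channel can require almost $K$ such layers. Our converse shows that no code avoids these losses.

## II. Channel models in standard form

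The many-to-one IC with $K\ge2$ users is
$$y_1=x_1+\sum_{i=2}^Kh_ix_i+z_1,\qquad y_i=x_i+z_i\quad(i\ge2).$$
All signals are real, $z_i\sim\mathcal N(0,1)$, $h_i\ne0$, and transmitter $i$ has average power constraint $P_i>0$. Let $Q_i=h_i^2P_i$ for $i\ge2$, and $Q_1=P_1$. The *reverse* channel is the one-to-many IC
$$y_1=x_1+z_1,\qquad y_i=x_i+\sqrt{Q_i/P_1}\,x_1+z_i\quad(i\ge2),$$
with the same power constraints. Every link keeps its signal-to-noise ratio. With all powers normalized to one, the two gain matrices are transposes, up to irrelevant signs.

Logarithms are natural, so one bit is $\log2$. For weights $\mu_i\ge0$, let $C_M(\mu)$ and $C_O(\mu)$ be the maxima of $\sum_i\mu_iR_i$ over the many-to-one and one-to-many capacity regions. Except in examples, we take $\sum_i\mu_i=1$. By convexity, $C_O\le C_M+g$ for all $\mu$ if and only if $((R_i-g)^+)_i$ is achievable in the many-to-one IC whenever $(R_i)_i$ is achievable in its reverse. The same holds with the channels exchanged.

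The *window* of user $i$ is
$$\mathcal I_i=[a_i,b_i],\qquad a_i=\tfrac12\log(Q_i/P_i),\qquad b_i=\tfrac12\log Q_i .$$
It is empty if $P_i<1$, and $a_1=0$. Define
$$W(u)=\sum_{i\ge2}\mu_i1_{\mathcal I_i}(u),\qquad B^*=\{u\in\mathcal I_1:W(u)<\mu_1\},$$
$$D(\mu)=\int\max\{\mu_11_{\mathcal I_1}(u),W(u)\}\,du .$$
The quantity $D$ is the weighted sum capacity of the deterministic model of [6], with levels made continuous. Giving the levels $B\subseteq\mathcal I_1$ to user 1 and all other levels to the other users has value
$$\mu_1|B|+\sum_{i\ge2}\mu_i|\mathcal I_i\setminus B|=D-\int_{B\triangle B^*}|\mu_1-W|,\tag{1}$$
where $|B|$ denotes length.

## III. Achievable rates for layered schemes

### A. Many-to-one IC

We use lattice alignment in layers as in [6], with user-dependent shaping lattices as in [8], [10].

**Theorem 1.** Let $m\ge1$, $-\infty=\beta_0<\beta_1<\dots<\beta_m\le b_1$ and $\beta_{m+1}=\infty$. For $i\ge2$ and $1\le k\le m+1$, let $0\le p_{ik}\le e^{2\beta_k}$, with $\sum_kp_{ik}\le Q_i$. For $k\le m$, let $\gamma_k\ge\beta_{k-1}$ satisfy
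$$e^{2\gamma_k}\ge 1\{k=1\}+\sum_{i\ge2}p_{ik}.$$
Then the many-to-one IC achieves
$$R_1=\Big(\sum_{k=1}^m(\beta_k-\gamma_k)\Big)^+,\qquad R_i=\sum_{k=1}^{m+1}\Big(\tfrac12\log p_{ik}-\max\{a_i,\beta_{k-1}\}\Big)^+ .$$

*Proof.* See Appendix A. ∎

### B. One-to-many IC

Here transmitter 1 uses Gaussian superposition with a continuum of layers, as in [11].

**Theorem 2.** Let $q:\mathbb R\to[0,1]$ be nonincreasing, and let $\theta(u)=q(u)e^{2u}/(1+q(u)e^{2u})$. Then the one-to-many IC achieves
$$R_1=\int_{-\infty}^{b_1}\theta,\qquad R_i=\int_{\mathcal I_i}(1-\theta)\quad(i\ge2).$$

*Proof.* See Appendix B. ∎

## IV. Capacity results for separated levels

A channel is *$L$-separated* if all $P_i>1$ and the $2K$ *endpoints* $a_i,b_i$ are at pairwise distances at least $L$. For example, if all $P_i$ and $Q_i$ are generic positive powers of a parameter $\rho$, then $L$ grows in proportion to $\log\rho$. In this section $L\to\infty$, and the constants in $O(\cdot)$ depend only on $K$.

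A *cell* $c$ is an interval between consecutive endpoints, and $W_c$ is the value of $W$ inside it. Let $\mathcal V$ be the set of endpoints in $[0,b_1)$. For $v\in\mathcal V$, put
$$\mathcal N_v=\{i\ge2:a_i<v<b_i\},\qquad w_v=\sum_{i\in\mathcal N_v}\mu_i,$$
$$r_v=\begin{cases}(\mu_1-w_v)^+,&v=0,\\ \min\{(\mu_1-w_v)^+,\mu_j\},&v=b_j,\ j\ge2,\\ 0,&v=a_j,\ j\ge2.\end{cases}$$

For nonnegative $\nu_1,\dots,\nu_k$ with sum $\kappa$, let $\mathsf H(\nu)=\sum_i\nu_i\log(\kappa/\nu_i)$, where zero entries contribute nothing. For $\eta>0$ and $l\ge0$, the bound $\kappa\log(1+l\eta/\kappa)\le l\eta$ gives
$$\sum_i\nu_i\log\frac{\kappa+l\eta}{\nu_i+\eta}\le\mathsf H(\nu)+l\eta .\tag{2}$$

The converses follow a code through all noise levels, in the spirit of the estimation-theoretic arguments of [12], [13]. For a random vector $\mathbf x\in\mathbb R^n$ with finite second moment, define
$$\phi_{\mathbf x}(u)=\frac{e^{2u}}nJ(\mathbf x+e^u\mathbf z).$$
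Here $J$ is Fisher information and $\mathbf z$ is an independent standard Gaussian vector. The next lemma restates classical facts [14], [15].

**Lemma 1.** For independent vectors with finite second moments, the following hold.

(a) $0<\phi_{\mathbf x+\mathbf s}\le\phi_{\mathbf x}\le1$.

(b) If $\nu_i>0$, $\kappa=\sum_i\nu_i$ and $t_i=\frac12\log(\kappa/\nu_i)$, then $\kappa\,\phi_{\sum_i\mathbf x_i}(u)\le\sum_i\nu_i\phi_{\mathbf x_i}(u-t_i)$.

(c) $\sigma_{\mathbf x}(u)=e^{2u}(1-\phi_{\mathbf x}(u))/\phi_{\mathbf x}(u)$ is nondecreasing.

(d) If $E\|\mathbf x\|^2\le nP$ and $u\le u'$, then
$$\tfrac1nI(\mathbf x;\mathbf x+\mathbf s+e^u\mathbf z)\le\int_u^{u'}(\phi_{\mathbf s}-\phi_{\mathbf x+\mathbf s})+\tfrac12\log(1+Pe^{-2u'}).$$

*Proof.* See Appendix C. ∎

In the converses, $\mathbf x_i$ denotes the codeword of user $i$. All estimates are uniform in the block length $n$, so we omit the vanishing terms from Fano's inequality.

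### A. Gaussian many-to-one IC

For $v\in\mathcal V$, let
$$\tau_v=\tfrac12\mathsf H\big((\mu_i)_{i\in\mathcal N_v},\,r_v\big).$$
This will be the cost of passing from levels used by the interferers below $v$ to levels used by user 1 above $v$. Define
$$\Delta_M(\mu)=\min_B\Big\{\int_{B\triangle B^*}|\mu_1-W|+\sum_{v\in\partial B}\tau_v\Big\}.\tag{3}$$
Here $B$ ranges over unions of closed cells in $\mathcal I_1$, and $\partial B$ is the set of *lower* ends of the connected components of $B$.

Suppose that $\mu$ and the order of the endpoints are fixed, and that $W_c\ne\mu_1$ on all cells in $\mathcal I_1$. Since $\tau_v=O(1)$, the minimum for large $L$ is then simply $\sum_{v\in\partial B^*}\tau_v$.

**Theorem 3.** For $L$-separated channels, uniformly in $\mu$,
$$C_M(\mu)=D(\mu)-\Delta_M(\mu)+O(L^{-1/2}\log L).$$

*Proof.* We write $c^-$ and $c^+$ for the cells just below and just above an endpoint $v$.

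*Achievability.* Let $B$ attain (3), with components $[\alpha_k,\beta_k]$, $k=1,\dots,m$, in increasing order. If $B$ is empty, silencing user 1 achieves (1). Otherwise, we first show that
$$|w_v+r_v-\mu_1|=O(1/L)\qquad(v\in\partial B).\tag{4}$$
Adding or removing one cell changes the sum in (3) by $O(1)$. Removing $c^+$ cannot improve on $B$, so $w_v\le W_{c^+}\le\mu_1+O(1/L)$. Since $w_v+r_v\le\max\{w_v,\mu_1\}$, this gives one side of (4). If $v\neq0$, adding $c^-$ cannot improve on $B$, so $W_{c^-}\ge\mu_1-O(1/L)$. Also $w_v+r_v\ge\min\{\mu_1,W_{c^-}\}$. If $v=0$, then $w_v+r_v\ge\mu_1$. This proves (4).

Apply Theorem 1. For $k\le m$ and $v=\alpha_k$, choose
$$p_{ik}=e^{2v}\,\frac{\mu_i+1/L}{r_v+1/L}\quad(i\in\mathcal N_v),\qquad p_{ik}=Q_i\quad(\beta_{k-1}<b_i\le v).$$
Take $p_{i,m+1}=Q_i$ if $b_i>\beta_m$, and set all other powers to zero. Then $p_{ik}\le e^{2\beta_k}$. The power constraints hold after scaling by $1-O(Le^{-2L})$, which has a negligible effect on the rates.

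In layer $k\le m$, consider the users outside $\mathcal N_v$, together with the noise if $k=1$. At most one of them has power $e^{2v}$, and the others have power at most $e^{2v-2L}$. So we may take
$$\gamma_k=v+\tfrac12\log\frac{w_v+r_v+K/L}{r_v+1/L}+O(e^{-2L}).$$
Relative to (1), the loss at $v$ is
$$\mu_1(\gamma_k-v)-\frac12\sum_{i\in\mathcal N_v}\mu_i\log\frac{\mu_i+1/L}{r_v+1/L}.$$
By (4), replacing $\mu_1$ by $w_v+r_v$ changes this by $O(L^{-1}\log L)$. After this replacement, (2) bounds it by $\tau_v+O(1/L)$, as required.

*Converse, step 1: comparison with $D$.* Let $0<\lambda\le L/2$ and $\eta=e^{-2\lambda}$. The *zone* of an endpoint $v$ is $\mathcal Z_v=[v-\lambda,v+\lambda]$. The *core* $c^\circ$ of a cell is its part outside all zones. Put
$$\mathbf s=\sum_{i\ge2}h_i\mathbf x_i,\qquad \phi=\phi_{\mathbf s+\mathbf z_1},\qquad \epsilon_1=\phi_{\mathbf z_1}-\phi,\qquad \epsilon_i=\phi_{h_i\mathbf x_i}-\phi\quad(i\ge2).$$
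By Lemma 1(a), $0\le\epsilon_i\le1-\phi$. Also $\phi_{\mathbf z_1}(u)=e^{2u}/(1+e^{2u})$, so
$$\int_{-\infty}^{-\lambda}(\phi+\epsilon_1)\le\eta/2,\qquad\int_{\mathcal Z_0}(\phi+\epsilon_1)=\lambda .\tag{5}$$

Apply Lemma 1(d) to each user $i$, once with $u'=b_i-\lambda$ and once with $u'=b_i+\lambda$. For user 1, take the interference to be $\mathbf s+\mathbf z_1$ and let $u\to-\infty$. For $j\ge2$, take the signal $h_j\mathbf x_j$, no interference, and $u=a_j$. We get
$$R_1\le\int_{-\lambda}^{b_1-\lambda}\phi+\min\Big\{\lambda,\int_{\mathcal Z_{b_1}}\phi\Big\}+\eta,$$
$$R_j\le\int_{a_j}^{b_j-\lambda}(1-\phi-\epsilon_j)+\min\Big\{\lambda,\int_{\mathcal Z_{b_j}}(1-\phi-\epsilon_j)\Big\}+\eta .$$

Form the weighted sum. For $j\ge2$, use $\mu_j\min\{\lambda,x\}\le(\mu_j-r)\lambda+rx$, with $r=r_{b_j}$ if $b_j\in\mathcal V$ and $r=0$ otherwise. Set aside the terms containing $\epsilon_j$, $j\ge2$. We compare the remaining terms on each core and zone with its share of the integral $D$. Below, $w$ is the total weight of the users $i\ge2$ whose windows contain the zone.

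- On the core of a cell $c\subseteq\mathcal I_1$, the terms fall short of their share by $E_c=|\mu_1-W_c|\int_{c^\circ}|\phi-1_{B^*}|$.
- On the other cores, and on $\mathcal Z_{a_j}$ for $j\ge2$, they are at most their share pointwise.
- On $\mathcal Z_{b_j}\subset\mathcal I_1$, they are at most
$$2\lambda\max\{\mu_1,w+r\}+(\mu_j-r)\lambda=\lambda\max\{\mu_1,w+\mu_j\}+\lambda\max\{\mu_1,w\},$$
which is their share. Outside $\mathcal I_1$, the same holds with $\mu_1$ replaced by $0$.
- On $\mathcal Z_{b_1}$, with $x=\int\phi\in[0,2\lambda]$, they equal
$$\mu_1\min\{\lambda,x\}+w(2\lambda-x)\le\lambda\max\{\mu_1,w\}+\lambda w,\tag{6}$$
and the right side is their share.
- On $\mathcal Z_0$, by (5), they equal $(\mu_1+w)\lambda-(\mu_1-w)\int\epsilon_1$. This is at most their share minus $r_0\int\epsilon_1$.

Write $j(v)$ for the user whose window has endpoint $v$, so that $j(0)=1$. We have shown that
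$$\sum_i\mu_iR_i\le D-\sum_{c\subseteq\mathcal I_1}E_c-U+\eta,\tag{7}$$
where
$$U=\sum_{j\ge2}\mu_j\int_{a_j}^{b_j-\lambda}\epsilon_j+\sum_{v\in\mathcal V}r_v\int_{\mathcal Z_v}\epsilon_{j(v)}\ \ge\ 0 .$$
Now fix $\lambda=\frac12\log L$, so that $\eta=1/L$. It remains to prove $\sum_cE_c+U\ge\Delta_M-O(L^{-1/2}\log L)$. Since $\Delta_M=O(1)$, we may assume that $\sum_cE_c+U=O(1)$.

*Step 2: the cost of one transition.* Let $\xi_c$ be the average of $\phi$ over $c^\circ$. Fix $v\in\mathcal V$ with $\mathcal N_v\neq\emptyset$; for other $v$ we have $\tau_v=0$. Let $\psi_v$ rise linearly from 0 to 1 on the core of $c^-$, equal 1 on $\mathcal Z_v$, fall linearly to 0 on the core of $c^+$, and vanish elsewhere. Then $\sum_v\psi_v\le1$.

Take $\nu_i=\mu_i$ for $i\in\mathcal N_v$. If $r_v>L^{-1/2}$, also take $\nu_{j(v)}=r_v$. Discard zero entries, and define $\kappa\le1$ and $t_i$ as in Lemma 1(b). Omitting an entry $r$ changes $\mathsf H$ by at most $r+r\log(1/r)$, so
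$$\sum_i\nu_it_i=\tau_v+O(L^{-1/2}\log L).$$

Lemma 1(a) and (b) give $\kappa\phi(u)\le\sum_i\nu_i(\phi+\epsilon_i)(u-t_i)$. We integrate this against $\psi_v$. The total variation of $\psi_v'$ is $O(1/L)$, so
$$\int|\psi_v(u+t)-\psi_v(u)-t\psi_v'(u)|\,du=O(t^2/L).$$
Since $\nu_it_i^2=O(1)$, we obtain
$$\begin{aligned}\sum_i\nu_i\int\psi_v\epsilon_i&\ge-\sum_i\nu_it_i\int\psi_v'\,(\phi+\epsilon_i)-O(1/L)\\&\ge\sum_i\nu_it_i\,(\xi_{c^+}-\xi_{c^-}-\bar\epsilon_i)-O(1/L),\end{aligned}$$
where $\bar\epsilon_i\le1$ is the average of $\epsilon_i$ over the core of $c^-$.

We have $\nu_i\bar\epsilon_i=O(1/L)$. This follows from $U=O(1)$ for $i\ge2$, and from (5) for $i=1$. As $t_i\le\frac12\log\frac1{\nu_i\bar\epsilon_i}$, it follows that $\nu_it_i\bar\epsilon_i=O(L^{-1}\log L)$. The left side above is also nonnegative. Hence
$$\sum_i\nu_i\int\psi_v\epsilon_i\ \ge\ \tau_v(\xi_{c^+}-\xi_{c^-})^+-O(L^{-1/2}\log L).\tag{8}$$

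*Step 3: summing the transitions.* Call a cell in $\mathcal I_1$ *marked* if its lower end $v$ has $r_v>L^{-1/2}$. Sum the left side of (8) over $v$. Since $\sum_v\psi_v\le1$ and $r_{b_j}\le\mu_j$, everything is covered by $U$ except for two kinds of terms.

- The integral of $\epsilon_1$ below $-\lambda$ is $O(1/L)$, by (5).
- On the core of a marked cell $c$ with lower end $v$, there is the term $r_v\int\psi_v\epsilon_{j(v)}$. It is at most $E_c$, because $\epsilon_{j(v)}\le1-\phi$ and $r_v\le\mu_1-W_c$.

Therefore
$$\sum_cE_c+U\ge\sum_{c\text{ unmarked}}E_c+\sum_{v\in\mathcal V}\tau_v(\xi_{c^+}-\xi_{c^-})^+-O(L^{-1/2}\log L).$$

Let $\xi^*_c$ be the value of $1_{B^*}$ inside $c$, so that $E_c=|\mu_1-W_c|\,|c^\circ|\,|\xi_c-\xi^*_c|$. We make three changes, each within the error term.

- On marked cells, $E_c=O(1)$ gives $\xi_c=1-O(L^{-1/2})$. We replace $\xi_c$ by 1.
- On the cell just below 0, we replace $\xi_c$ by 0, using (5).
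- We replace $|c^\circ|$ by $|c|$, using $E_c=O(1)$ and $|c|/|c^\circ|=1+O(L^{-1}\log L)$.

The two sums become
$$\sum_{c\subseteq\mathcal I_1}|\mu_1-W_c|\,|c|\,|\xi_c-\xi_c^*|+\sum_{v\in\mathcal V}\tau_v(\xi_{c^+}-\xi_{c^-})^+ .$$
This is the average over $t\in(0,1)$ of the objective in (3) at $B=\bigcup\{c\subseteq\mathcal I_1:\xi_c>t\}$. It is therefore at least $\Delta_M$. ∎

### B. Gaussian one-to-many IC

Define
$$\Delta_O(\mu)=\frac12\sum_{j\ge2:\ b_j\in\mathcal V}\mathsf H(r_{b_j},\,\mu_j-r_{b_j}).$$

**Theorem 4.** For $L$-separated channels, uniformly in $\mu$,
$$C_O(\mu)=D(\mu)-\Delta_O(\mu)+O(e^{-L}).$$

*Proof.* Let $\eta=e^{-L}$.

*Achievability.* Let the components of $B^*$ have ends $\alpha_k<\beta_k$, $k=1,\dots,m$, and put $\beta_0=-\infty$. If $\alpha_k=0$, set $\omega_k=1$. Otherwise $\alpha_k=b_j$ for some $j\ge2$, and $r=r_{b_j}=\mu_1-w_{b_j}$. In that case set $\omega_k=(r+\eta)/(\mu_j-r+\eta)$.

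Take $q=\omega_ke^{-2\alpha_k}$ on $(\beta_{k-1},\beta_k]$, and $q=0$ above $\beta_m$. Since $\omega_k^{\pm1}\le2e^L$, separation makes $q$ nonincreasing and at most 1. Theorem 2 gives
$$D-\sum_i\mu_iR_i=\int(\mu_1-W)(1_{B^*}-\theta).$$
Points at distance more than $L$ from all the $\alpha_k$ contribute $O(e^{-L})$. Within distance $L$ of $\alpha_k=0$, the integrand is odd and contributes zero. Within distance $L$ of $\alpha_k=b_j$, the contribution is at most
$$\frac{\mu_j-r}2\log(1+\omega_k)+\frac r2\log(1+1/\omega_k)\le\frac12\mathsf H(r,\mu_j-r)+\eta,$$
by (2).

*Converse.* Let $\mathbf x=\mathbf x_1/\sqrt{P_1}$ and $\theta(u)=1-\phi_{\mathbf x}(-u)$. After scaling, receiver 1 sees $\mathbf x+e^{-b_1}\mathbf z$. Receiver $i\ge2$ sees $\mathbf x+e^{-b_i}\mathbf z$ plus its own signal, which has power at most $e^{-2a_i}$. For $u\le b_1$ and $u\le b_i$ respectively, Lemma 1(d) gives
$$R_1\le\int_u^{b_1}\theta+\tfrac12\log(1+e^{2u}),\qquad R_i\le\int_u^{b_i}(1-\theta)+\tfrac12\log(1+e^{2(u-a_i)}).\tag{9}$$

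Use zones with $\lambda=L/2$. For each user, take the smaller of the bounds at $u=a_i\pm\lambda$, and compare with $D$ as in step 1 above. The additive error is at most $\eta$. On cores and on the zones $\mathcal Z_{b_i}$, the terms are at most their share pointwise. On $\mathcal Z_0$, inequality (6) applies. On $\mathcal Z_{a_j}\subset\mathcal I_1$, with $x=\int(1-\theta)$, we have
$$\mu_1(2\lambda-x)+wx+\mu_j\min\{\lambda,x\}\le\lambda\max\{\mu_1,w\}+\lambda\max\{\mu_1,w+\mu_j\},$$
as one checks at $x=0,\lambda,2\lambda$. Outside $\mathcal I_1$, replace $\mu_1$ by 0.

It remains to find the shortfall on the zone of each $v=b_j\in\mathcal V$ with $0<r=r_v<\mu_j$. Let $\omega=\theta(v)/(1-\theta(v))$. By Lemma 1(c), $e^{-2u}\theta/(1-\theta)$ is nonincreasing. Thus $\theta(v+t)$ is at least $\omega e^{2t}/(1+\omega e^{2t})$ for $t<0$, and at most this value for $t>0$. The shortfall is
$$(\mu_j-r)\int_{v-\lambda}^v\theta+r\int_v^{v+\lambda}(1-\theta)\ \ge\ \frac{\mu_j-r}2\log\frac{1+\omega}{1+\omega\eta}+\frac r2\log\frac{1+\omega}{\omega+\eta}.$$
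The reciprocals of the two arguments sum to $1+\eta$. By the log-sum inequality, the right side is at least $\frac12\mathsf H(r,\mu_j-r)-\frac12\mu_j\eta$. Summing over $j$ completes the proof. ∎

**Corollary 1.** For $L$-separated channels, the sum capacities of the many-to-one IC and of its reverse both equal
$$\sum_{i\ge2}\tfrac12\log P_i+\Big|\mathcal I_1\setminus\bigcup_{i\ge2}\mathcal I_i\Big|+O(e^{-L}).$$

*Proof.* With unit weights, the main term is $D$. Each $r_v$ is 0 or 1, so $\Delta_O=0$ and Theorem 4 applies. For the many-to-one IC, the converse is (7) with $\lambda=L/2$. For achievability, use the powers in the proof of Theorem 3 with $B=B^*$. Every $\mathcal N_{\alpha_k}$ is then empty, so $\gamma_k=\alpha_k+O(e^{-2L})$ is allowed. ∎

For other weights, either channel can be better. Table I lists 3-user examples.

| Order of windows | $(\mu_1,\mu_2,\mu_3)$ | $D-C_M$ | $D-C_O$ |
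|---|---|---|---|
| Any | $(1,1,1)$ | $0$ | $0$ |
| $\mathcal I_1\subset\mathcal I_2\subset\mathcal I_3$ | $(3,1,1)$ | $\frac32\log_23$ | $0$ |
| $\mathcal I_3\subset\mathcal I_1\subset\mathcal I_2$ | $(2,1,2)$ | $2$ | $1$ |
| $\mathcal I_2,\mathcal I_3$ disjoint and inside $\mathcal I_1$ | $(1,2,2)$ | $0$ | $2$ |

*Table I. Limits as $L\to\infty$, in bits.*

**Remark 1.** The results in [1]–[5] are exact, but concern the sum rate under conditions on the gains. The results in [6] cover the whole region, but leave a gap that does not vanish. Theorems 3 and 4 give the whole region with a vanishing gap, for every order of the windows. They do not cover coinciding endpoints, which occur for example in symmetric channels.

## V. Reciprocity results for arbitrary parameters

Let $G_M(K)$ be the supremum of $C_M(\mu)-C_O(\mu)$ over all $K$-user channels and all normalized weights. Define $G_O(K)$ in the same way from $C_O(\mu)-C_M(\mu)$. These are the largest per-user advantages of the two channels. No separation is assumed in this section.

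### A. Advantage of the many-to-one IC

**Theorem 5.** For every $K\ge2$,
$$\frac{K-1}{2K-1}\log2\le G_M(K)\le\frac12\log2 .$$

*Proof.* For the lower bound, place disjoint windows $\mathcal I_2,\dots,\mathcal I_K$ inside $\mathcal I_1$, and use the weights $(1,2,\dots,2)$. Then $\Delta_M=0$ and $\Delta_O=(K-1)\log2$. Let $L\to\infty$ and divide by the total weight $2K-1$.

For the upper bound, we use an arbitrary many-to-one code to design a superposition code for the reverse channel. Let $\mathbf s=\sum_{i\ge2}h_i\mathbf x_i$. Lemma 1(a) and (d), with $u=a_i$ and $u'=b_i$, give
$$R_1\le\int_{\mathcal I_1}\phi_{\mathbf s}+\tfrac12\log2,\qquad R_i\le\int_{\mathcal I_i}(1-\phi_{\mathbf s})+\tfrac12\log2 .$$
These bounds also hold for empty windows, since then $P_i<1$.

By Lemma 1(c), $q=1/\max\{1,\sigma_{\mathbf s}\}$ is allowed in Theorem 2. It gives
$$\theta(u)=\min\Big\{\phi_{\mathbf s}(u),\frac{e^{2u}}{1+e^{2u}}\Big\}.$$
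Since $\theta\le\phi_{\mathbf s}$, each user $i\ge2$ obtains at least $\int_{\mathcal I_i}(1-\phi_{\mathbf s})$.

For user 1 we may assume $b_1>0$. Let $v$ be the supremum of the $u\in[0,b_1]$ with $\sigma_{\mathbf s}(u)\le1$, or $v=0$ if there are none. Then $\theta=\phi_{\mathbf s}$ on $(v,b_1)$. If $v>0$, then $q=1$ below $v$, so $\int_{-\infty}^v\theta=\frac12\log(1+e^{2v})\ge v$. In either case, user 1 obtains at least
$$v+\int_v^{b_1}\phi_{\mathbf s}\ \ge\ \int_{\mathcal I_1}\phi_{\mathbf s}.\qquad∎$$

### B. Advantage of the one-to-many IC

**Theorem 6.** Let $\Gamma(K)=\frac14\max_{d\in\{1,\dots,K\}}(K-d)\log d$. For every $K\ge2$,
$$\Gamma(K)\le G_O(K)\le\Gamma(K)+3.25\log2 .$$
In particular, $G_O(K)\sim\frac14K\log K$.

*Proof.* For the lower bound, fix $d<K$. Let $d$ of the windows contain $\mathcal I_1$, and let the other $K-1-d$ be disjoint and inside $\mathcal I_1$. Give user 1 weight 1, each of the first $d$ users weight $(1-\delta)/d$, and each remaining user weight $2\delta$.

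Then $|\mu_1-W|=\delta$ on $\mathcal I_1$, and $B^*$ has $K-d$ components. For large $L$,
$$\Delta_M=\frac{K-d}2\,\mathsf H\Big(\frac{1-\delta}d,\dots,\frac{1-\delta}d,\delta\Big),\qquad\Delta_O=(K-1-d)\,\delta\log2 .$$
Let $L\to\infty$ in Theorems 3 and 4, and then let $\delta\to0$. The total weight tends to 2, so $G_O(K)\ge\frac14(K-d)\log d$.

For the upper bound, fix any channel and any $\mu$. The bounds (9) do not use separation. Taking $u=a_i$, or using $R_i\le\frac12\log2$ for an empty window, gives
$$C_O\le D+\tfrac12\log2.\tag{10}$$

To bound $C_M$ from below, we first shrink the windows. Round $b_1$ down, and each $a_i$ up, to a multiple of $\frac12\log2$. Lower each $b_i$ with $i\ge2$ by $\frac12\log3$. Discard windows that no longer have positive length. User 1 loses length at most $\frac12\log2$, and every other user at most $\frac12\log6$.

For the shrunken windows, $B^*$ agrees up to finitely many points with a union of disjoint intervals $[\alpha_k,\beta_k]$, $k=1,\dots,m$, of positive length. If $m=0$, silencing user 1 causes no further loss, so assume $m\ge1$ and put $\beta_0=-\infty$. Some window starts at each $\beta_k$ with $k<m$. The window of some user $j_k$ ends at each $\alpha_k$ with $k\ge2$. In particular, $m\le K$. Every $\beta_k$ is a rounded endpoint, so the numbers $e^{2\beta_k}$ are distinct powers of two.

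Let $\mathcal T_k$ be the set of users $i\ge2$, other than $j_k$, whose shrunken windows meet $(\beta_{k-1},\alpha_k)$. It excludes $j_2,\dots,j_k$ and the users starting at $\beta_k,\dots,\beta_{m-1}$. Hence it has at most $K-m$ elements. Put $d=\max\{2,K-m\}$ and
$$p_{ik}=\min\{Q_i/3,\ e^{2\alpha_k}d^{-1/2}\}\quad(i\in\mathcal T_k),\qquad p_{j_kk}=e^{2\alpha_k}d^{-(m-k+1)/2}.$$
Take $p_{i,m+1}=Q_i/3$ if the shrunken window of user $i$ extends above $\beta_m$. Set all other powers to zero.

The highest active layer of user $i$ has power at most $Q_i/3$. Each lower active layer has $p_{ik}\le e^{2\beta_k}\le Q_i/3$. These bounds are distinct powers of two, so they sum to at most $2Q_i/3$. Thus Theorem 1 applies.

Compare the resulting rates with the allocation $B^*$ in (1), for the shrunken windows. A user in $\mathcal T_k$ loses at most $\frac14\log d$ in layer $k$. User $j_k$ loses at most $\frac{m-k+1}4\log d$ in layer $k$, and nothing in higher layers. So each user $i\ge2$ loses at most $\frac m4\log d$ in total.

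For user 1, we may take
$$e^{2\gamma_1}=2\sqrt d\,e^{2\alpha_1},\qquad e^{2\gamma_k}=\sqrt d\,e^{2\alpha_k}\big(1+2^{-1-(m-k)/2}\big)\quad(k\ge2).$$
Since $\frac12\sum_{l\ge0}2^{-1-l/2}<0.854$, user 1 loses at most $\frac m4\log d+\frac12\log2+0.854$. Including the losses from shrinking,
$$C_M\ge D-\tfrac m4\log d-\log2-0.854.$$

If $d=K-m$, then $\frac m4\log d\le\Gamma(K)$. Otherwise $d=2$, and $\frac m4\log d\le\frac K4\log2\le\Gamma(K)+\frac12\log2$. Together with (10), this gives
$$C_O-C_M\le\Gamma(K)+2\log2+0.854<\Gamma(K)+3.25\log2.$$
Finally, $\Gamma(K)\le\frac14K\log K$, and $d=\lceil K/\log K\rceil$ attains this asymptotically. ∎

**Remark 2.** Any approximate capacity region that is unchanged by reversal must, for some channel, be off by at least $\Gamma(K)/2$ per user. This includes the deterministic region. For such approximations, the order $K\log K$ of the gap in [6] is therefore necessary. The channels that show this have very large signal-to-noise ratios.

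## VI. Conclusions

Reversal affects the two Gaussian channels very differently. Passing from a many-to-one IC to its reverse costs at most half a bit per user, while the opposite passage can cost about $\frac14K\log_2K$ bits per user. For fixed $K$ and widely separated levels, the difference in weighted sum capacity is $\Delta_M-\Delta_O$ up to a vanishing error, and it tends to zero for the sum rate. The exact values of $G_M(K)$ and $G_O(K)$ for finite $K$ remain open.

## Appendix

### A. Proof of Theorem 1

We use [16, Theorem 2]. For any finite set of levels $u$, there are lattices $\Lambda(u)\subset\mathbb R^n$ with $\Lambda(u')\subseteq\Lambda(u)$ for $u'\ge u$, such that as $n\to\infty$:

- the second moment per dimension of the Voronoi region tends to $e^{2u}$;
- $\frac1n\log\operatorname{vol}\Lambda(u)\to u+\frac12\log(2\pi e)$;
- nearest-point decoding is reliable in Gaussian noise of any fixed variance below $e^{2u}$.

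To make the power and decoding conditions strict, lower all the levels $\beta_k$ and $\frac12\log p_{ik}$ slightly, and use a lattice level slightly above $a_i$ in place of $a_i$. This changes the rates arbitrarily little, and we suppress it in the notation.

Omit all layers of zero rate. For every other pair $(i,k)$, use the fine lattice $\Lambda(\max\{a_i,\beta_{k-1}\})$ and the coarse lattice $\Lambda(\frac12\log p_{ik})$. Let $\mathbf c_{ik}$ be uniform on the fine lattice modulo the coarse one. Let $\mathbf d_{ik}$ be an independent dither, uniform on the coarse Voronoi region. Put
$$\mathbf x_{ik}=[\mathbf c_{ik}+\mathbf d_{ik}]\bmod\Lambda(\tfrac12\log p_{ik}),\qquad h_i\mathbf x_i=\sum_k\mathbf x_{ik}.$$
The $\mathbf x_{ik}$ are independent and have mean zero, so their powers add. Let $\mathbf x_1$ be uniform on the Voronoi region of $\Lambda(\beta_m)$.

Treat blocks of length $n$ as letters, and the collection $\mathbf d$ of dithers as a time-sharing variable. Random coding with single-user decoding achieves the rates $\frac1nI(\mathbf x_i;\mathbf y_i|\mathbf d)$ [17, Ch. 6]. It remains to bound these from below.

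For $i\ge2$, the vector $h_i\mathbf y_i-\sum_k\mathbf d_{ik}$ is a point of $\Lambda(a_i)$ plus noise of variance $e^{2a_i}$, so this point can be decoded. Reducing it modulo the coarse lattice of the lowest active layer removes all higher layers, because $p_{ik}\le e^{2\beta_k}$. This reveals the lowest $\mathbf c_{ik}$. Subtracting that layer and repeating reveals the others. Fano's inequality gives the stated $R_i$.

For receiver 1, let $\mathbf s_k=\sum_i\mathbf x_{ik}$. For a nonempty layer $k\ge2$, the reduction of $\mathbf s_k$ modulo $\Lambda(\beta_{k-1})$ is uniformly distributed and is a function of $\mathbf d$. Hence, for $2\le k\le m$,
$$\begin{aligned}H(\mathbf s_k|\mathbf d)&\le H\big(\mathbf s_k\,\big|\,\mathbf s_k\bmod\Lambda(\beta_{k-1})\big)\\&=h(\mathbf s_k)-\log\operatorname{vol}\Lambda(\beta_{k-1})\le n(\gamma_k-\beta_{k-1})+o(n).\end{aligned}$$
The final bound also holds for an empty layer, since $\gamma_k\ge\beta_{k-1}$. Given $\mathbf d$, reducing $\mathbf y_1$ modulo $\Lambda(\beta_m)$ removes $\mathbf s_{m+1}$ and leaves a uniformly distributed vector. Therefore
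$$\begin{aligned}I(\mathbf x_1;\mathbf y_1|\mathbf d)&\ge\log\operatorname{vol}\Lambda(\beta_m)-h(\mathbf z_1+\mathbf s_1)-\sum_{k=2}^mH(\mathbf s_k|\mathbf d)\\&\ge n\sum_{k=1}^m(\beta_k-\gamma_k)-o(n).\qquad∎\end{aligned}$$

### B. Proof of Theorem 2

Setting $q=0$ above $b_1$ does not decrease the stated rates. By dominated convergence, it then suffices to treat step functions. Let $q=q_k$ on $(u_{k-1},u_k]$, where $-\infty=u_0<\dots<u_m=b_1$, and let $q=q_{m+1}=0$ above $b_1$.

Transmitter 1 superposes $m$ Gaussian layers, with an independent codebook for each value of the messages in the earlier layers. Layer $k$ has power $P_1(q_k-q_{k+1})$ and rate approaching
$$T_k=\frac12\log\frac{1+q_ke^{2u_k}}{1+q_{k+1}e^{2u_k}}.$$
Let
$$F(u)=\int_{-\infty}^u\theta,\qquad F_k(u)=\sum_{j<k}T_j+\tfrac12\log(1+q_ke^{2u}).$$
Then $F=F_k$ on the $k$th step. Since $q$ is nonincreasing, $F_k'\le F'$ before this step and $F_k'\ge F'$ after it. Thus $F_k\ge F$ everywhere.

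Receiver 1 decodes all layers successively, because $u_k\le b_1$. It obtains $\sum_kT_k=F(b_1)$.

For $i\ge2$ with a nonempty window, choose $l$ such that $F(b_i)=F_l(b_i)$. Receiver $i$ uses simultaneous nonunique decoding [17] of its own message and layers $1,\dots,l-1$, treating the rest as noise. Classify the errors in its own message by the first wrong layer $k$, with $k=l$ if no layer is wrong. Decoding is reliable if, for all $k\le l$,
$$R_i<\frac12\log\frac{1+P_i+Q_iq_k}{1+Q_iq_l}-\sum_{k\le j<l}T_j .$$
Since $1+P_i+Q_iq_k\ge P_i(1+q_ke^{2a_i})$, the right side is at least
$$|\mathcal I_i|+F_k(a_i)-F(b_i)\ \ge\ \int_{\mathcal I_i}(1-\theta).\qquad∎$$

### C. Proof of Lemma 1

Adding an independent vector cannot increase Fisher information, and $J(e^u\mathbf z)=ne^{-2u}$. This gives (a).

The Blachman–Stam inequality states that $J(\sum_i\mathbf w_i)\le\sum_i\pi_i^2J(\mathbf w_i)$ for independent $\mathbf w_i$ and any probability vector $\pi$. For (b), take $\pi_i=\nu_i/\kappa$ and $\mathbf w_i=\mathbf x_i+\sqrt{\pi_i}\,e^u\mathbf z^{(i)}$, with independent standard Gaussian vectors $\mathbf z^{(i)}$.

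Optimizing over $\pi$ gives $1/J(\mathbf w_1+\mathbf w_2)\ge1/J(\mathbf w_1)+1/J(\mathbf w_2)$. With $\mathbf w_2$ Gaussian, this shows that $\sigma_{\mathbf x}(u)=n/J(\mathbf x+e^u\mathbf z)-e^{2u}$ is nondecreasing, which is (c).

De Bruijn's identity reads $\frac d{du}h(\mathbf x+e^u\mathbf z)=n\phi_{\mathbf x}(u)$. The left side of (d) therefore has derivative $\phi_{\mathbf x+\mathbf s}-\phi_{\mathbf s}$. Integrate from $u$ to $u'$, and bound the value at $u'$ by the capacity of the Gaussian channel without interference. ∎
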